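\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restated}{Theorem}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\TVC}{\mathrm{TVC}}
\newcommand{\DS}{\mathrm{DS}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}

\title{Which Concepts Can Be Boosted?\\ The Total $\gamma$-VC Dimension of Simple Weak Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

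\begin{document}
\maketitle

\begin{abstract}
The $\gamma$-VC dimension concerns labelings of a finite set on which a base class has edge $\gamma$. The classical weak learning assumption asks for more: a concept on the whole domain, with edge $\gamma$ under every distribution. We ask how much of the $\gamma$-VC dimension such concepts account for.

For decision stumps in $\R^d$ they form a class of VC dimension $\Theta(\log(2d)/\gamma)$, although the $\gamma$-VC dimension grows like $\sqrt d/\gamma$ for $d\le\gamma^{-2}$. In high dimension, boosting cannot exploit the difference even if it always receives the best stump, and we give low-degree evidence that no efficient learner can. For axis-parallel rectangles there is no comparable collapse. For halfspaces, up to logarithmic factors and null sets, the answer passes through three regimes as $d$ grows: $d/\gamma^2$, then $1/\gamma^3$, then $d/\gamma$.
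\end{abstract}

\section{Introduction}

Weak learnability was introduced as a property of a concept~\cite{KV,Sch}. Whatever the distribution of the inputs, the weak learner must find a hypothesis that predicts the concept slightly better than a coin flip. In this model, Larsen and Ritzert~\cite{LR} showed that the worst-case cost of boosting a base class $\cH$ with edge $\gamma$ is governed by $\VC(\cH)/\gamma^2$.

For a particular base class this can be pessimistic. Alon, Gonen, Hazan and Moran~\cite{AGHM} call a labeled sample \emph{$\gamma$-realizable} if every distribution on it admits an $h\in\cH$ with $\E[yh(x)]\ge\gamma$. A set is \emph{$\gamma$-interpolated} if all its labelings are $\gamma$-realizable, and $\VC_\gamma(\cH)$ is the largest size of such a set. Da Cunha, Larsen and Zou~\cite{CLZ} proved that \textsc{BaggedAdaBoost} learns every $\gamma$-realizable distribution from $O((\VC_{\Omega(\gamma)}(\cH)+\log(1/\delta))/\varepsilon)$ samples, and that $\VC_\gamma(\cH)=O(\VC(\cH)/\gamma^2)$. For the class $\DS_d$ of decision stumps in $\R^d$ they found
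\begin{equation}\label{eq:clz}
\VC_\gamma(\DS_d)=\widetilde\Theta\bigl(\min\{\sqrt d/\gamma,\ 1/\gamma^2\}\bigr).
\end{equation}
Here and below, a tilde hides factors polylogarithmic in $2d/\gamma$. Since $\VC(\DS_d)$ is logarithmic in $d$, this suggests that boosting makes stumps exponentially more expressive.

However, a $\gamma$-realizable sample need not be labeled by any weakly learnable concept. We therefore ask whether~\eqref{eq:clz} reflects concepts that can be boosted in the original sense.

\begin{definition}[Total $\gamma$-VC dimension]
A concept $c\colon\cX\to\{\pm1\}$ is \emph{$\gamma$-boostable} by $\cH$ if every finite sample labeled by $c$ is $\gamma$-realizable. Let $\cC_\gamma(\cH)$ be the class of these concepts. The \emph{total $\gamma$-VC dimension} of $\cH$ is $\TVC_\gamma(\cH)=\VC(\cC_\gamma(\cH))$.
\end{definition}

We always have $\VC(\cH)\le\TVC_\gamma(\cH)\le\VC_\gamma(\cH)$. In the language of~\cite{AHHM}, the last quantity is the VC dimension of a partial concept class, and $\cC_\gamma(\cH)$ consists of its total members. Under the classical assumption, the optimal sample complexity for a learner that knows $\cH$ is $\Theta((\TVC_\gamma(\cH)+\log(1/\delta))/\varepsilon)$, by~\cite{Han}. The two dimensions agree if the domain is itself an interpolated set. The question is thus about specific classes on their natural domains, and to our knowledge it has not been studied.

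\paragraph{Decision Stumps.}
For stumps, the polynomial dependence on $d$ disappears, and the dependence on $1/\gamma$ is linear for all $d$.

\begin{theorem}\label{thm:stumps}
For every $d\ge1$ and $\gamma\in(0,1]$, we have $\TVC_\gamma(\DS_d)=\Theta(\log(2d)/\gamma)$.
\end{theorem}

\paragraph{Boosting and Efficient Learning.}
One might hope that boosting attains this smaller sample complexity when the target is boostable. We show that it does not, even with a perfect weak learner. In the next theorem, a \emph{booster} sees the inputs only through the stumps it receives, and may combine these stumps by an arbitrary rule.

\begin{theorem}\label{thm:boost}
Let $\gamma$ be sufficiently small and $d\ge\gamma^{-16}$. There are a concept in $\cC_\gamma(\DS_d)$ and a distribution with the following property. Suppose a booster uses $n\le\ln(d)/(16\gamma^2)$ samples and at most $d^{1/3}$ calls to the weak learner that returns a stump of maximum correlation. Then its error is $1/2$ with probability at least $9/10$.
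\end{theorem}

This matches the $O(\log(d)/\gamma^2)$ guarantee of~\cite{CLZ}. In this range, \textsc{BaggedAdaBoost} therefore needs $\Theta(1/\gamma)$ times as many samples as the best learner.

Our next result indicates that the obstacle is computational, and that~\eqref{eq:clz} is the sample complexity of \emph{efficient} learning. A function of $m$ examples has \emph{degree $D$} if it is a sum of arbitrary functions of at most $D$ examples each. This includes all polynomials of degree $D$.

\begin{theorem}\label{thm:lowdeg}
Let $s$ be the largest odd integer with $s\le\min\{\sqrt d,1/(5\gamma)\}$, and assume that $s$ exceeds a universal constant. Let $\lambda=\ln(1+\lfloor d/s\rfloor/s)$. There are distributions $\mathbb P$ and $\mathbb U$ on sequences of $m$ examples such that the following hold.
\begin{enumerate}
\item Suppose a learner has expected error at most $1/20$ on $\cC_\gamma(\DS_d)$ with $n$ samples. If $m\ge200\gamma sn+1$, then one call to it gives a polynomial-time test that accepts with probability at least $9/10$ under $\mathbb P$ and at most $1/2$ under $\mathbb U$.
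\item If $1\le D\le s/(28\ln s)$ and $m\le10^{-6}(s\lambda)^2/D$, then every $F$ of degree $D$ satisfies
\[
|\E_{\mathbb P}F-\E_{\mathbb U}F|\le\tfrac1{10}\sqrt{\Var_{\mathbb U}F}.
\]
\end{enumerate}
\end{theorem}

The two parts meet at $n=\Theta(s\lambda^2/(\gamma D))$. For polylogarithmic $D$ this is the quantity in~\eqref{eq:clz}. When $d$ and $1/\gamma$ are polynomially related, such degrees are a standard proxy for polynomial time~\cite{Hop}. Part 2 is a lower bound in a restricted model, and we do not claim hardness for all efficient algorithms.

\paragraph{Rectangles and Halfspaces.}
Let $\cR_d$ be the class of axis-parallel rectangles and their complements. Here total concepts retain the expressivity.

\begin{theorem}\label{thm:rect}
\begin{enumerate}
\item If $d\ge\gamma^{-2}$, then $\TVC_\gamma(\cR_d)=\Theta(d/\gamma^2)$.
\item For every $d\ge2$ there is a $c_d>0$ such that, whenever $\beta\in(0,1]$ and $\gamma\le c_d\beta^{2d^2+1}$,
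\[
\gamma\cdot\TVC_\gamma(\cR_d)\ge2^{-d-2}\beta\cdot\VC_\beta(\cR_d).
\]
\end{enumerate}
\end{theorem}

Part 1 shows that rectangles attain the worst-case bound of~\cite{LR} in the classical model. For fixed $d$, part 2 transfers every bound $\VC_\gamma(\cR_d)=\Omega(\log^a(1/\gamma)/\gamma)$ to $\TVC_\gamma(\cR_d)$. This includes the bound with $a=(d-1)/2$ from~\cite{CLZ}.

Finally, let $\HS_d$ be the class of halfspaces. The indicator of any affine subspace is boostable with constant edge, and we wish to disregard such null sets. Let $\TVC^\circ_\gamma(\HS_d)$ be the largest size of a set on which every labeling is realized by a $\gamma$-boostable concept that is constant near each point of the set. By Lemma~\ref{lem:cells} and the theory of partial classes~\cite{AHHM}, this quantity governs learning under distributions with a density.

\begin{theorem}\label{thm:half}
For $d\ge4\log(2/\gamma)$,
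\[
\TVC^\circ_\gamma(\HS_d)=
\begin{cases}
\widetilde\Theta(d/\gamma^2)&\text{if }d\le1/\gamma,\\
\widetilde\Theta(1/\gamma^3)&\text{if }1/\gamma\le d\le1/\gamma^2,\\
\widetilde\Theta(d/\gamma)&\text{if }d\ge1/\gamma^2.
\end{cases}
\]
\end{theorem}

In the middle range, additional dimensions give essentially no additional expressivity. In the last range we have $\VC_\gamma(\HS_d)=\Theta(d/\gamma^2)$, because Theorem~\ref{thm:rect}(1) is proved on $\{0,1\}^d$, where rectangles are halfspaces.

\subsection{Overview of Techniques}

The upper bounds rest on one observation. If a vote has margin $\gamma$ everywhere, it must jump by $2\gamma$ wherever the concept changes sign. For stumps and halfspaces, we can move through the domain crossing one decision boundary at a time. Hence only the at most $1/\gamma$ boundaries of weight at least $\gamma$ can be visible in the concept. For threshold functions on the Boolean cube this is folklore.

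The remaining hypotheses still influence the labels of the resulting cells. For stumps we control them by rounding. For halfspaces we use that they act on a quotient of dimension at most $1/\gamma$, which is the source of the term $1/\gamma^3$.

For the lower bounds, we start with a vote that interpolates a finite set and add a \emph{gate}. This is a second vote, which vanishes on the set and dominates the first vote elsewhere. The difficulty is that the gate must isolate many more than $1/\gamma$ points with weight $O(1/\gamma)$. For halfspaces we can only afford a gate that grows slowly away from the set, so we also construct an interpolating vote that grows slowly.

Theorems~\ref{thm:boost} and~\ref{thm:lowdeg} use a majority of $s$ hidden features, conditioned on being decided by a single vote. Each hidden feature then has correlation only $1/s$ with the label. This is a Boolean analogue of negatively spiked sparse PCA, which underlies the evidence for similar gaps in sparse linear regression~\cite{BB,BDT,KKMR}. To cover $d<\gamma^{-2}$ we place independent copies at different scales, as~\cite{CLZ} do with Hadamard matrices.

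Section~\ref{sec:weights} fixes notation. Sections~\ref{sec:stumps}--\ref{sec:half} treat the three base classes, and Section~\ref{sec:learn} proves the lower bounds for learners.

\section{Background on Weighted Votes}\label{sec:weights}

All our base classes are closed under negation. The \emph{weight} $\|f\|$ of $f\colon\R^d\to\R$ is the least $W$ such that $f|_P\in W\cdot\conv(\cH|_P)$ for every finite $P$. It satisfies the triangle inequality, for sums as well as for averages, and $|f|\le\|f\|$ pointwise.

The constant $1$ has weight at most $1$ for all three classes. So do the following indicators:
\begin{itemize}
\item for $\DS_d$, those of the sets $\{x_i=t\}$;
\item for $\cR_d$, those of products of closed intervals, bounded or not;
\item for $\HS_d$, those of halfspaces and slabs.
\end{itemize}
Indeed, on a finite set each of them is the average of two hypotheses.

\begin{lemma}\label{lem:vote}
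If a sample is $\gamma$-realizable, then some $f\in\conv(\cH)$ satisfies $yf(x)\ge\gamma$ on it. If $\|f\|\le1/\gamma$ and $|f|\ge1$ everywhere, then $\sign(f)\in\cC_\gamma(\cH)$.
\end{lemma}
\begin{proof}
The first statement is the minimax theorem. For the second, let $c=\sign(f)$. Every finitely supported distribution satisfies $1\le\E[cf]\le\gamma^{-1}\max_h\E[ch]$.
\end{proof}

\section{Decision Stumps}\label{sec:stumps}

\subsection{Upper Bound}

\begin{restated}[Theorem~\ref{thm:stumps} restated, upper bound]
$\TVC_\gamma(\DS_d)=O(\log(2d)/\gamma)$.
\end{restated}
\begin{proof}
Let $k=\lfloor1/\gamma\rfloor$, and let $P$ be a shattered set of size $n\ge k$. Let $X_i$ be the set of $i$-th coordinates of points in $P$. We count the restrictions of boostable concepts to the grid $X=X_1\times\dots\times X_d$.

Fix $c\in\cC_\gamma(\DS_d)$. By Lemma~\ref{lem:vote}, we have $cf\ge\gamma$ on all of $X$ for some
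\[
f=\alpha_0+\sum_{i,t}\alpha_{i,t}h_{i,t},\qquad|\alpha_0|+\sum_{i,t}|\alpha_{i,t}|\le1.
\]
Here $t$ ranges over the non-minimal elements of $X_i$, and $h_{i,t}(x)=1$ exactly when $x_i\ge t$. Call $(i,t)$ \emph{heavy} if $|\alpha_{i,t}|\ge\gamma$. At most $k$ pairs are heavy, so there are at most $(end/k)^k$ possible sets of heavy pairs.

A step between adjacent grid points across a non-heavy threshold changes $f$ by less than $2\gamma$. Since $|f|\ge\gamma$ on $X$, it does not change $c$. Hence $c(x)=c(\bar x)$, where $\bar x_i$ is the largest heavy threshold in coordinate $i$ not exceeding $x_i$, or $\min X_i$ if there is none. We can write
\[
f(\bar x)=g_0+\sum_{i=1}^dg_i(x_i).
\]
Here $|g_0|\le1$, and each $g_i$ starts at $0$ and jumps only at heavy thresholds. The absolute values of all the jumps sum to at most $2$.

Round $g_0$ and the values of each $g_i$ down to multiples of $\eta=\gamma/(d+1)$. This changes the sum by less than $\gamma$, so its sign is still $c(x)$. In units of $\eta$, the rounded constant and jumps form an integer vector with at most $k+1$ entries. Its $\ell_1$ norm is at most $3/\eta+k+1\le(3d+4)(k+1)$. The number of such vectors is at most
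\[
2^{k+1}\binom{(3d+5)(k+1)}{k+1}\le(44d)^{k+1}.
\]
Thus $2^n\le(end/k)^k(44d)^{k+1}$. This gives $n/k\le\log(en/k)+3\log(44d)$, and so $n=O(k\log(2d))$.
\end{proof}

\subsection{Lower Bound}

We use a variant of the textbook construction for combinations of stumps~\cite[Chapter~10]{SB}.

\begin{restated}[Theorem~\ref{thm:stumps} restated, lower bound]
$\TVC_\gamma(\DS_d)=\Omega(\log(2d)/\gamma)$.
\end{restated}
\begin{proof}
For $\gamma>1/3$ this follows from $\VC(\DS_d)=\Omega(\log(2d))$. Otherwise let $b=\lfloor(1/\gamma-1)/2\rfloor$ and $m=\lfloor\log(d+1)\rfloor$. Assign a coordinate $x_U$ to each nonempty $U\subseteq[m]$. For $j\in[b]$ and $a\in[m]$, let the point $p_{j,a}$ have $x_U=j$ if $a\in U$, and let its other coordinates be $0$.

Given a labeling, let $U_j$ be the set of $a$ for which $p_{j,a}$ is positive. The function
\[
f=2\sum_{j:\,U_j\ne\emptyset}\ind\{x_{U_j}=j\}-1
\]
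takes only odd integer values and has weight at most $2b+1\le1/\gamma$. Its sign realizes the labeling. By Lemma~\ref{lem:vote}, the $bm$ points are shattered.
\end{proof}

\section{Axis-Parallel Rectangles}\label{sec:rect}

\subsection{High Dimension}

\begin{restated}[Theorem~\ref{thm:rect} restated, part 1]
If $d\ge\gamma^{-2}$, then $\TVC_\gamma(\cR_d)=\Theta(d/\gamma^2)$.
\end{restated}
\begin{proof}
Since $\VC(\cR_d)=\Theta(d)$, the upper bound follows from~\cite{CLZ}, and for the lower bound we may assume that $\gamma$ is small. Let $N\le d/2$ be odd and let $m=d-N$. We shatter the $mN$ points $p_{ij}=e_i+e_{m+j}$. Define
\[
A(x)=\{i\in[m]:x_i>0\},\qquad B(x)=\{j\in[N]:x_{m+j}>0\}.
\]
For all $U$ and $V$, the function $\ind\{A(x)\subseteq U,\ B(x)\subseteq V\}$ has weight at most $1$. For $u\in\{\pm1\}^m$ and $\sigma\in\{\pm1\}^N$, a signed sum of four such indicators gives a function $g_{u,\sigma}$ with $g_{u,\sigma}(p_{ij})=u_i\sigma_j$.

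Fix labels $y_{ij}$. Draw $\sigma$ uniformly and set $u_i=\sign(\sum_jy_{ij}\sigma_j)$. By symmetry $\E[u_i\sigma_j]=\kappa y_{ij}$, where $\kappa=\E|\sum_j\sigma_j|/N$. Khintchine's inequality gives $\kappa\ge1/\sqrt{2N}$. Hence $g=\kappa^{-1}\E[g_{u,\sigma}]$ satisfies $g(p_{ij})=y_{ij}$ and $\|g\|\le W=4\sqrt{2N}$. Moreover, $g(x)$ depends only on $A(x)$ and $B(x)$.

The gate is
\[
G(x)=\bigl(1-2^{1-|A(x)|}\bigr)^2+\bigl(1-2^{1-|B(x)|}\bigr)^2.
\]
It vanishes when $|A(x)|=|B(x)|=1$ and is at least $1/4$ otherwise. If $U$ contains each index independently with probability $\rho$, then $\rho^{|A(x)|}=\E[\ind\{A(x)\subseteq U\}]$, so this function has weight at most $1$. The same holds for $B$. Expanding the squares gives $\|G\|\le18$.

Now $f=g+4(W+1)G$ satisfies $|f|\ge1$ everywhere, $f(p_{ij})=y_{ij}$, and $\|f\|=O(\sqrt N)$. Taking $N$ to be a small multiple of $\gamma^{-2}$ completes the proof.
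\end{proof}

\subsection{Fixed Dimension}

We arrange many copies of an interpolated set in a grid, so that they can share one gate.

\begin{restated}[Theorem~\ref{thm:rect} restated, part 2]
If $d\ge2$ and $\gamma\le c_d\beta^{2d^2+1}$, then $\gamma\TVC_\gamma(\cR_d)\ge2^{-d-2}\beta\VC_\beta(\cR_d)$.
\end{restated}
\begin{proof}
Let $P=\{p^1,\dots,p^m\}$ be $\beta$-interpolated, with $m=\VC_\beta(\cR_d)=O(d/\beta^2)$. Each trace of a rectangle on $P$ survives a small perturbation of $P$, because the rectangle can first be enlarged slightly. After perturbing and passing to ranks, we may assume that $j\mapsto p^j_i$ is a permutation of $[m]$ for each $i$.

Let $M=\lfloor(\beta/(4\gamma))^{1/d}\rfloor$. If $c_d$ is small enough, then $M\ge16(m+2)^d$. We shatter the union $P^*$ of the sets $P+ma$ over $a\in\{0,\dots,M-1\}^d$. This suffices, since $|P^*|=mM^d\ge2^{-d-2}m\beta/\gamma$.

Fix a labeling. For each $a$, Lemma~\ref{lem:vote} gives a function $g_a$ of weight at most $1/\beta$ with $yg_a\ge1$ on $P+ma$. The cubes $B_a=ma+[1,m]^d$ are disjoint. Multiplying the hypothesis of a rectangle $R$ by $\ind_{B_a}$ gives $2\cdot\ind_{R\cap B_a}-\ind_{B_a}$. Hence $g=\sum_ag_a\ind_{B_a}$ satisfies
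\[
\|g\|\le3M^d/\beta,\qquad|g|\le1/\beta,\qquad yg\ge1\text{ on }P^*.
\]

Define $\iota_i(x)=j$ if $x_i\in p^j_i+m\{0,\dots,M-1\}$. If there is no such $j$, set $\iota_i(x)=m+1$ for $i=1$ and $\iota_i(x)=0$ for $i\ge2$. Then $x\in P^*$ exactly when $\iota_1(x)=\dots=\iota_d(x)$. The gate is
\[
G=\sum_{i=2}^d(m+2)^{i-2}(\iota_i-\iota_1).
\]
It is integer-valued. It vanishes exactly on $P^*$, because the first nonzero difference $\iota_i-\iota_1$ is not divisible by $m+2$. Since $\|\iota_1\|\le3m^2M$ and $\|\iota_i\|\le m^2M$ for $i\ge2$, we have $\|G\|\le8(m+2)^dM\le M^d/2$.

Thus $f=g+2G/\beta$ realizes the labeling, satisfies $|f|\ge1$ everywhere, and has weight at most $4M^d/\beta\le1/\gamma$.
\end{proof}

\section{Halfspaces}\label{sec:half}

\subsection{Upper Bound}

\begin{lemma}\label{lem:cells}
Every $c\in\cC_\gamma(\HS_d)$ is locally constant at almost every point. Moreover, there are at most $1/\gamma$ hyperplanes such that $c$ is almost everywhere constant on each open cell of their arrangement.
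\end{lemma}
\begin{proof}
For a unit vector $w\in\R^{d+1}$, write $w(x)=\ip w{(x,1)}$. Consider the following condition on a probability measure $\mu$ on the unit sphere:
\begin{equation}\label{eq:mu}
\mu\{w:c(x)w(x)\ge0\}\ge(1+\gamma)/2.
\end{equation}
For each $x$ it defines a weakly closed set of measures. By Lemma~\ref{lem:vote}, any finitely many of these sets intersect. By compactness, a single $\mu$ satisfies~\eqref{eq:mu} for all $x$.

Let $\nu(p)=\mu\{w:w(p)=0\}$. We claim that $c$ is constant near $p$ if $\nu(p)<\gamma$. Indeed, in that case
\[
\mu\{w:c(p)w(x)>0\}>(1-\gamma)/2
\]
holds at $x=p$. By Fatou's lemma it also holds for $x$ near $p$. For such $x$, having $c(x)=-c(p)$ would contradict~\eqref{eq:mu}.

Call a hyperplane \emph{heavy} if the two unit vectors defining it have total mass at least $\gamma$. At most $1/\gamma$ hyperplanes are heavy. Fix an open cell of their arrangement, and consider segments $[x,x']$ in it. Two distinct hyperplanes meet in codimension at least two, so almost every segment misses their intersection. By Fubini's theorem, almost every segment has the following property: the pairs $(w,w')$ defining distinct hyperplanes that meet on the segment form a $(\mu\otimes\mu)$-null set.

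Let $p$ lie on such a segment, with $\nu(p)>0$. Two independent draws from $\mu$, each conditioned on $w(p)=0$, almost surely define the same hyperplane. So the mass $\nu(p)$ belongs to a single hyperplane. This hyperplane meets the cell and hence is not heavy, which gives $\nu(p)<\gamma$. Therefore $c$ is locally constant at every point of the segment, and $c(x)=c(x')$. As this holds for almost all pairs $x,x'$ in the cell, both statements follow.
\end{proof}

\begin{restated}[Theorem~\ref{thm:half} restated, upper bound]
$\TVC^\circ_\gamma(\HS_d)=\widetilde O(\min\{d/\gamma^2,\ d/\gamma+1/\gamma^3\})$.
\end{restated}
\begin{proof}
Let $P$ be a shattered set of size $n$. We have $n\le\VC_\gamma(\HS_d)=O(d/\gamma^2)$ by~\cite{CLZ}, so it remains to prove the second bound. Fix $2^n$ witnessing concepts, each constant near the points of $P$. After perturbing $P$, we may assume that it avoids all their hyperplanes from Lemma~\ref{lem:cells}.

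Let $c$ be one of these concepts, and let $k=\lfloor1/\gamma\rfloor$. Let $\Pi$ be the orthogonal projection onto the span of the normals of its hyperplanes, so $\Pi$ has rank at most $k$. Each $p\in P$ lies in the same cell as $\Pi p$. Hence $c(\Pi p+u)=c(p)$ for all $p\in P$ and almost every small vector $u$. Fix such a $u$.

Some vote has margin $\gamma$ on the points $\Pi p+u$, and we may shift its halfspaces so that their boundaries avoid these points. As in~\cite{SFBL}, sample $T=\lceil2\ln(2n)/\gamma^2\rceil$ halfspaces from the vote. By Hoeffding's inequality, their majority is correct on all $n$ points with positive probability. Writing $\Pi$ in coordinates, we get
\[
c(p)=\sign\sum_{t=1}^T\sign\bigl(\ip{w_t}{Ap}+\beta_t\bigr)\qquad\text{for all }p\in P,
\]
with $A\in\R^{k\times d}$, $w_t\in\R^k$ and $\beta_t\in\R$.

Every labeling is thus determined by the strict signs of $nT$ fixed quadratic polynomials in $M=dk+(k+1)T$ variables. Warren's theorem~\cite{War} states that $Q\ge M$ such polynomials have at most $(8eQ/M)^M$ strict sign patterns. Hence $n\le M\log(8enT)$, which also holds trivially if $nT<M$. We conclude that $n=O((d/\gamma+1/\gamma^3)\log^2(2d/\gamma))$.
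\end{proof}

\subsection{Lower Bound}

Let $r\ge6$, $N=2^r$ and $1\le m\le\sqrt N$. We write points of $\R^{m+r}$ as $(z,a)$. Let $P$ consist of the $mN$ points $(e_i,a)$ with $a\in\{0,1\}^r$. We first construct interpolating votes that grow slowly away from $P$.

\begin{lemma}\label{lem:slow}
There are $W=O(r^{3/2}\sqrt N)$ and $1\le A=O(r^2)$ with the following property. For at least half of the labelings $y$ of $P$, there is a Lipschitz function $g$ with $\|g\|\le W$ and $yg\ge2$ on $P$, such that
\begin{equation}\label{eq:slow}
|g(z,a)|\le A\sqrt j\quad\text{whenever }a\in\{0,1\}^r\text{ and }z\text{ has }j\ge1\text{ nonzero entries}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\theta$ be the continuous function with $\theta(l+t)=(-1)^lt$ for $l=0,\dots,r$ and $|t|\le1/2$, extended by constants on both sides. Then
\begin{equation}\label{eq:theta}
\theta(u)=-\frac12+\int_{-1/2}^{r+1/2}\theta'(t)\ind\{u\ge t\}\,dt,\qquad|\theta'|\le1.
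\end{equation}
So the composition of $\theta$ with any affine function has weight at most $r+2$.

Let $L=6\sqrt r$. For $b\in\{0,1\}^r$, draw independent standard Gaussian vectors $\xi_b\in\R^m$, and define
\[
g_\xi(z,a)=\frac L{2\sqrt N}\sum_b\Bigl[\theta\Bigl(\ip ab+\frac{\ip{\xi_b}z}L\Bigr)-\theta\Bigl(\ip ab-\frac{\ip{\xi_b}z}L\Bigr)\Bigr].
\]
Then $\|g_\xi\|\le L(r+2)\sqrt N$. With probability at least $15/16$, all entries of all $\xi_b$ are at most $L/2$ in absolute value. On this event, the Lipschitz constant of $g_\xi$ is bounded in terms of $r$, and
\[
g_\xi(e_i,a)=\zeta_{(e_i,a)},\qquad\text{where}\quad\zeta_{(e_i,a)}=\frac1{\sqrt N}\sum_b(-1)^{\ip ab}\xi_{b,i}.
\]
By orthogonality of the Hadamard matrix, the variables $\zeta_p$, $p\in P$, are independent standard Gaussians.

We next bound $g_\xi$ for sparse $z$. Replacing each $\xi_b$ by $\sigma_b\xi_b$, for independent random signs $\sigma_b$, preserves the distribution and multiplies the $b$-th summand by $\sigma_b$. Condition on $\xi$. By~\eqref{eq:theta}, the resulting function at a $j$-sparse $z$ and a Boolean $a$ is at most
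\[
\frac{L(r+1)}{\sqrt N}\max_{z',t}\Bigl|\sum_b\sigma_b\ind\{\ip ab+\ip{\xi_b}{z'}\ge t\}\Bigr|
\]
in absolute value, where $z'$ is $j$-sparse and $t\in\R$.

For fixed $a$ and a fixed support, the indicators record the position of $(z',t)\in\R^{j+1}$ relative to $N$ halfspaces. They therefore form at most $(N+1)^{j+1}$ patterns. In total there are at most $Nm^j(N+1)^{j+1}\le N^{6j}$ patterns. By Hoeffding's inequality, each sum exceeds $\sqrt{14Nj\ln N}$ in absolute value with probability at most $2N^{-7j}$. Since $\sum_{j\ge1}2N^{-j}\le1/16$, the function $g_\xi$ satisfies~\eqref{eq:slow}, for some $A=O(r^2)$, with probability at least $15/16$.

Let $E$ be the intersection of the two events, so $\Pr[E^c]\le1/8$. The labeling $y=\sign(\zeta)$ is uniform. By Markov's inequality, at least half of the labelings satisfy $\Pr[E^c\mid y]\le1/4$. For these, set $g=8\,\E[g_\xi\ind_E\mid y]$. Since $|\zeta_p|$ is independent of $y$, Cauchy--Schwarz gives
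\[
y_p\,g(p)=8\,\E\bigl[|\zeta_p|\ind_E\bigm|y\bigr]\ge8\bigl(\sqrt{2/\pi}-1/2\bigr)>2.
\]
The other properties are preserved by averaging, up to the factor $8$.
\end{proof}

\begin{restated}[Theorem~\ref{thm:half} restated, lower bound]
If $d\ge4\log(2/\gamma)$, then $\TVC^\circ_\gamma(\HS_d)=\widetilde\Omega(d/\gamma+\min\{d,1/\gamma\}/\gamma^2)$.
\end{restated}
\begin{proof}
Single halfspaces give the bound $d+1$, so we may assume that $\gamma$ is small.

For the first term we use the slabs of Baum~\cite{Baum}. Take $b=\lfloor(1/\gamma-1)/2\rfloor$ groups of $d$ points, all in general position. For each group, some thin closed slab has the positive points of that group in its interior and contains none of the other points. Twice the sum of the indicators of these slabs, minus $1$, takes only odd values and has weight at most $1/\gamma$. Hence all $bd$ points are shattered.

For the second term, let $y$ and $g$ be as in Lemma~\ref{lem:slow}. Choose $\eta<1/(2m)$ so small that moving every coordinate by at most $2m\eta$ changes $g$ by at most $1$. Let $j(z)$ be the number of $i$ with $|z_i|>\eta$. Let $G(z,a)$ be the number of violated conditions among
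\[
\Bigl|\sum_iz_i-1\Bigr|\le m\eta\qquad\text{and}\qquad\operatorname{dist}(a_l,\{0,1\})\le\eta\quad(l\in[r]).
\]
Define
\[
f=g+4A\,(j(z)-1)+(W+4A+1)\,G.
\]
Since $j(z)=0$ implies $G\ge1$, there are three cases.
\begin{itemize}
\item If $G\ge1$, then $f\ge1$, because $|g|\le W$.
\item If $G=0$ and $j=j(z)\ge2$, round $a$ to $\{0,1\}^r$ and round the small entries of $z$ to $0$. By~\eqref{eq:slow}, we get $f\ge4A(j-1)-A\sqrt j-1\ge1$.
\item If $G=0$ and $j(z)=1$, then $(z,a)$ is within $2m\eta$ of some $p\in P$ in every coordinate. Hence $y_pf=y_pg\ge1$.
\end{itemize}
Thus $|f|\ge1$ everywhere. The last case covers a neighborhood of $P$, so $\sign(f)=y_p$ near each $p\in P$. Also, $\|f\|=O(Am+(W+A)r)\le Cr^{5/2}\sqrt N$ for a constant $C\ge1$.

Take the largest $r$ for which this bound is at most $1/\gamma$. Then $N=\widetilde\Omega(\gamma^{-2})$ and $r\le d/2$. Let $m=\lfloor\min\{\sqrt N,d/2\}\rfloor$, and ignore the remaining coordinates of $\R^d$. At least half of the labelings of $P$ are realized. By the Sauer--Shelah lemma, a subset of size at least $(mN-1)/2$ is shattered.
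\end{proof}

\section{Weak-to-Strong Learning}\label{sec:learn}

Let $v$ be a $0/1$ vector with an odd number $s$ of ones. Let $\cD_v$ be the uniform distribution on pairs $(z,y)$, where $z$ is a sign vector of the same length, $y\in\{\pm1\}$, and $\ip vz=y$. The coordinates outside the support of $v$ are uniform and independent of everything else. We call them \emph{decoys}. For $i$ in the support, symmetry gives $\E[z_i\mid y]=y/s$.

\subsection{Boosting with the Best Stump}

A booster receives the $n$ labels. In each of $T$ rounds, it chooses a distribution on $[n]$. It then receives a stump of maximum correlation, together with its predictions on the sample. Ties are broken first by the smallest feature index, and then by a fixed rule that ignores the other features. The booster may be randomized. It outputs $x\mapsto\Phi(h_1(x),\dots,h_T(x))$ for a function $\Phi$ of its choice. This model includes AdaBoost and \textsc{BaggedAdaBoost}.

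\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Let $s$ be the largest odd integer with $s\le1/\gamma$, so $s\ge1/(2\gamma)$. Let $v$ indicate the last $s$ of the $d$ features. The labels under $\cD_v$ are the majority of the $s$ stumps $x_i\ge0$ on these features. This concept is $\gamma$-boostable by Lemma~\ref{lem:vote}.

Fix the labels and the randomness of the booster, and view each feature as a column in $\{\pm1\}^n$. We use a compression argument in the style of~\cite{LW}. For a sequence $I=(i_1,\dots,i_T)$ of decoys, consider the run in which round $t$ returns the best stump on feature $i_t$. Let $V_I\subseteq\{\pm1\}^n$ be the set of columns that would offer a strictly better stump in some round of this run.

The set $V_I$ depends only on the columns in $I$. Hence the probability that some $V_I$ has uniform measure above $d^{-1/2}$ and yet contains no decoy column is at most
\[
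d^{\,T}\exp\bigl(-(d-s-T)d^{-1/2}\bigr)\le\exp\bigl(d^{1/3}\ln d-\sqrt d/2\bigr)\le1/20.
\]
Now run the booster with the weak learner restricted to decoys, and let $I$ be the resulting sequence. Then $V_I$ contains no decoy column. So it has measure at most $d^{-1/2}$ with probability at least $19/20$.

Given the labels, each of the last $s$ columns is independent of this set $V_I$. The density of such a column with respect to the uniform measure has second moment $(1+1/s^2)^n\le d^{1/4}$. If $V_I$ has measure at most $d^{-1/2}$, Cauchy--Schwarz shows that the column lies in $V_I$ with probability at most $d^{-1/8}$.

Since $sd^{-1/8}\le\gamma\le1/20$, with probability at least $9/10$ none of these $s$ columns lies in $V_I$. In that case the true run coincides with the restricted run, because ties favor decoys. The output then depends only on decoy features, and so its error is $1/2$.
\end{proof}

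\subsection{Low-Degree Tests}

Let $s$ and $\lambda$ be as in Theorem~\ref{thm:lowdeg}, and let $q=\lfloor d/s\rfloor\ge s$. Split $sq$ coordinates into $s$ groups of size $q$. Draw $v$ by choosing one coordinate uniformly from each group. Under $\mathbb P$, we draw $v$ once and then draw $m$ independent examples from $\cD_v$. Under $\mathbb U$, all features and labels are independent and uniform.

\begin{proof}[Proof of Theorem~\ref{thm:lowdeg}, part 1]
Let $b=\lfloor1/(5s\gamma)\rfloor\ge1/(10s\gamma)$. Given $v_1,\dots,v_b$, generate an example as follows: draw $j\in[b]$ uniformly, draw $(z,y)\sim\cD_{v_j}$, and output $(jz,y)$, padded with zeros to dimension $d$. The function
\[
f(x)=2\sum_{j=1}^b\ \sum_{i:\,v_{j,i}=1}\bigl(\ind\{x_i=j\}-\ind\{x_i=-j\}\bigr)-1
\]
takes only odd values and has weight at most $4sb+1\le1/\gamma$. It equals $2y-1$ on every example. Hence the examples are labeled by a concept in $\cC_\gamma(\DS_d)$.

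The test picks $j^*\in[b]$ uniformly and draws the vectors $v_j$, $j\ne j^*$, itself. It generates $n$ examples as above, taking $(z,y)$ from its input whenever $j=j^*$. It rejects if this requires more than $20n/b$ input examples, which has probability at most $1/20$. Otherwise it runs the learner, takes one more input example $(z,y)$, and accepts if the learner predicts $y$ at $j^*z$. It uses at most $200\gamma sn+1$ input examples.

Under $\mathbb U$ the last label is independent of the prediction, so the test accepts with probability at most $1/2$. Under $\mathbb P$, consider the same experiment without the cutoff. The index $j^*$ is independent of $v_1,\dots,v_b$ and of the training sample. So the last example is a fresh draw from the training distribution, and it is misclassified with probability at most $1/20$. The test therefore accepts with probability at least $9/10$.
\end{proof}

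Let $Z_l$ denote a sum of $l$ independent uniform signs, and let $p=\Pr[Z_s=1]\ge1/(2\sqrt s)$. The density of $\cD_v$ with respect to the uniform distribution is $L_v=\ind\{\ip vz=y\}/p$. Define $\chi(v,v')=\E_{\mathbb U}[L_vL_{v'}]-1$.

\begin{lemma}\label{lem:chi}
We always have $0\le\chi(v,v')\le2\sqrt s$. If $J=\ip v{v'}\le s/2$, then $\chi(v,v')\le72J^2/s^2$.
\end{lemma}
\begin{proof}
Let $l=s-J$ and $\psi(a)=\Pr[Z_l=1-a]/p$. Conditioning on $y$ and on the $J$ shared coordinates shows that $\E[L_vL_{v'}]=\E[\psi(Z_J)^2]$ and $\E[\psi(Z_J)]=1$. Hence $\chi=\Var\psi(Z_J)\ge0$, and $\chi=0$ if $J=0$. Also, $\chi\le1/p\le2\sqrt s$.

Suppose that $1\le J\le s/2$. For $u\equiv l\pmod2$, Fourier inversion gives
\[
\Pr[Z_l=u]=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^l(t)\cos(ut)\,dt.
\]
On this interval $0\le\cos t\le e^{-t^2/2}$, and $|1-\cos(ut)|\le u^2t^2/2$. So the probability differs by at most $u^2l^{-3/2}/2$ from a constant that does not depend on $u$. Since $l\ge s/2$, the value $\psi(a)$ differs from a constant by at most $3(1-a)^2/s$. Therefore
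\[
\chi\le\frac9{s^2}\,\E(1-Z_J)^4=\frac{9(1+4J+3J^2)}{s^2}\le\frac{72J^2}{s^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowdeg}, part 2]
We use the samplewise expansion of~\cite{BBHLS}. The density of $\mathbb P$ with respect to $\mathbb U$ is $\sum_{I\subseteq[m]}\Lambda_I$, where
\[
\Lambda_I=\E_v\prod_{a\in I}\bigl(L_v(z_a,y_a)-1\bigr).
\]
Under $\mathbb U$, the term $\Lambda_I$ is orthogonal to every function that ignores some example in $I$. Moreover, $\E_{\mathbb U}[\Lambda_I^2]=\E[\chi(v,v')^{|I|}]$ for independent $v,v'$. By Cauchy--Schwarz, it suffices to show that
\begin{equation}\label{eq:sum}
\sum_{t=1}^D\binom mt\,\E[\chi^t]\le\frac1{100}.
\end{equation}

The overlap $J$ is binomial with parameters $s$ and $1/q$. Since $e^\lambda=1+q/s$, we have $\E[e^{\lambda J}]=(1+1/s)^s\le e$. It follows that
\[
\E[J^{2t}]\le e(2t/\lambda)^{2t}\qquad\text{and}\qquad\Pr[J>s/2]\le e^{1-\lambda s/2}.
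\]
By Lemma~\ref{lem:chi} and $\binom mt\le(em/t)^t$, the event $J\le s/2$ contributes at most
\[
e\sum_{t=1}^D\Bigl(\frac{288emt}{(s\lambda)^2}\Bigr)^t\le e\sum_{t\ge1}(8\cdot10^{-4})^t<\frac1{200}
\]
to the sum in~\eqref{eq:sum}.

For the remaining event, we have $\lambda\ge\ln2$ and hence $\ln(2m\sqrt s)\le\ln(s^3\lambda^2)\le7\lambda\ln s$. As $D\le s/(28\ln s)$, its contribution is at most
\[
2(2m\sqrt s)^D\,e^{1-\lambda s/2}\le2e^{1-\lambda s/4}.
\]
This is below $1/200$ for large $s$, which proves~\eqref{eq:sum}.
\end{proof}

\end{document}
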